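# Cube-Root Excess Loss for Norm-Bounded Matrix Factorization and the Max-Cut Relaxation under Pure Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

Recommendation from implicit feedback assigns a vector to every user and item, and minimizes a loss that depends on their inner products. We ask how close a private algorithm can come to the global optimum over norm-bounded vectors of unrestricted dimension. We consider $N$ vectors and a loss of total weight $W$ that is convex, Lipschitz and smooth in their Gram matrix, with each record having bounded influence. We give a pure $\varepsilon$-differentially private algorithm whose expected excess loss is $\tilde O(W^{1/3}(N/\varepsilon)^{2/3})$. It is run by a single data holder, takes polynomial time in the real-arithmetic model, and needs no low-rank, incoherence or spectral-gap assumption. The result covers implicit matrix factorization and the Max-Cut semidefinite relaxation. For the latter, private synthetic graphs give $\tilde O(\sqrt{WN/\varepsilon})$. Over explicit parameter ranges, we prove that the cube-root rate is optimal up to a $\log^{2/3}N$ factor, even under approximate privacy. These lower bounds hold for unit-norm implicit factorization without a ridge term and for the Max-Cut relaxation of multigraphs. The main tool is a Gaussian sampler whose precision matrix is a random dual solution of a semidefinite program.

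## 1. Introduction

Implicit matrix factorization (IMF) learns user and item vectors from a binary interaction matrix. The interactions are sensitive, so the vectors should be released under differential privacy (DP). Ran et al. (2026) pursue pure $\varepsilon$-DP for this problem through objective perturbation, with the aim of keeping noise from building up over training. Their best excess-loss bound is of order $d^{3/2}/\varepsilon$ per item in dimension $d$. It concerns a single update, during which the other factor is held fixed.

This leaves open what privacy costs for the complete trained model. The joint problem is non-convex, repeated updates read the same records many times, and the noise grows with the dimension.

When the dimension is unrestricted, the loss becomes a convex function of the Gram matrix of the $N$ vectors. Convexity alone does not settle the question, because this matrix has order $N^2$ entries. The difficulty already appears for a linear loss, namely the Max-Cut relaxation of a graph of total weight $W$. Three approaches are known.

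- The exponential mechanism over Gram matrices has the error bound $\tilde O(N^2/\varepsilon)$.
- Chen, Sridharan and Steurer (2026) lower the cost to the intrinsic dimension for structured inputs, such as block models and graphs of low threshold rank.
- On arbitrary inputs, one can solve the relaxation on a private synthetic graph. This gives $\tilde O(\sqrt{WN/\varepsilon})$ under approximate DP, and that order is unavoidable for additive release of all cuts (Eliáš et al., 2020).

We show that optimizing is polynomially cheaper than releasing all cuts. Our mechanism builds the vectors one coordinate at a time. In each round it adds a random ridge coefficient for every vector to the current gradient, and draws a Gaussian with the resulting precision matrix. The contributions are as follows.

- **A polynomial-time purely private algorithm.** For the convex, smooth losses of Section 2.3 with bounded per-record gradients, it outputs $d$-dimensional vectors. Their expected excess over the optimum in *any* dimension is $\tilde O(N\sqrt d/\varepsilon+W/d)$. The best choice of $d$ gives $\tilde O(W^{1/3}(N/\varepsilon)^{2/3})$ (Theorems 1–3 and Corollary 1).
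- **The minimax rate for norm-bounded IMF.** Take $n$ users, $m$ items, negative weight $\alpha_0$, unit norm bounds and no ridge term. Suppose there are at most $\alpha_0nm$ interactions, $\varepsilon\le1$, and $\varepsilon\alpha_0\min(n,m)\ge128$. Then the rate is $(\alpha_0nm)^{1/3}((n+m)/\varepsilon)^{2/3}$, up to a factor $\log^{2/3}(n+m)$ (Corollary 2 and Theorem 4). The upper bound also covers the regularized loss of Ran et al.
- **The minimax rate for the Max-Cut relaxation.** For multigraphs with $8N/\varepsilon\le W\le N^{7/4}/\varepsilon$ and $\varepsilon\le1/40$, the rate is $W^{1/3}(N/\varepsilon)^{2/3}$, up to a factor $\log^{2/3}N$ (Corollary 2 and Theorem 5).

The mechanism is run by one party that holds the data, such as a silo or a trusted aggregator. We do not give a protocol for an untrusted server, although the lower bounds apply to such protocols.

Section 2 formulates the problem. Section 3 discusses a first attempt, and Section 4 presents the mechanism. Section 5 analyzes it, and Section 6 gives the lower bounds. Sections 7 and 8 cover related work and conclusions. Proofs are in the appendices.

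## 2. Preliminaries and Problem Formulation

### 2.1. Implicit Matrix Factorization

Let $y\in\{0,1\}^{n\times m}$ be the interaction matrix and $\mathcal S$ its support. Fix $\alpha_0\in(0,1]$, $\lambda\ge0$ and $R>0$, and put $a_{ui}=y_{ui}+\alpha_0(1-y_{ui})$. The IMF loss is

$$
L_y(P,Q)=\sum_{u,i}a_{ui}\Big[(p_u^\top q_i-y_{ui})^2+\lambda\big(\|p_u\|^2+\|q_i\|^2\big)\Big],\qquad \|p_u\|,\|q_i\|\le R. \tag{1}
$$

As a function of one $q_i$, this is the complementary loss of Ran et al. up to an additive constant. They take $R=\lambda^{-1/2}$. We write $L_y^*$ for the minimum over vectors of any dimension. An upper bound on the excess over $L_y^*$ also bounds the excess over the best model of each fixed dimension.

### 2.2. Differential Privacy

A dataset is a vector $y\in\mathbb R^M$, with one coordinate for each possible record. Two datasets are neighbors if they differ in one coordinate, by at most $1$.

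*Definition* 1. An algorithm $\mathcal A$ is $(\varepsilon,\delta)$-DP if

$$\Pr[\mathcal A(y)\in O]\le e^\varepsilon\Pr[\mathcal A(y')\in O]+\delta$$

for all neighbors $y,y'$ and measurable sets $O$. It is $\varepsilon$-DP, or purely private, if $\delta=0$.

We assume $0<\varepsilon\le1$ throughout. If $y$ and $y'$ are joined by $r$ neighboring steps and $f$ takes values in $[0,1]$, then group privacy gives

$$
\mathbb Ef(\mathcal A(y))\le e^{r\varepsilon}\,\mathbb Ef(\mathcal A(y'))+re^{r\varepsilon}\delta. \tag{2}
$$

### 2.3. Problem Formulation

For symmetric $N\times N$ matrices with $N\ge2$, write $\langle A,B\rangle=\operatorname{tr}(AB)$ and $\|A\|_1=\sum_{j,k}|A_{jk}|$. The Gram matrices of $N$ unit vectors form the set

$$\mathcal E=\{X\succeq0:\ X_{jj}=1\text{ for all }j\}.$$

We minimize

$$
F_y(X)=F_0(X)+\sum_{e=1}^My_e\,\ell_e(X)
$$

over $\mathcal E$, and call the minimum $F_y^*$. The functions $F_0$ and $\ell_e$ are public and continuously differentiable on all symmetric matrices. We assume

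$$
\|\nabla\ell_e(X)\|_1\le G\qquad\text{for all }e\text{ and }X. \tag{3}
$$

Privacy needs only (3). Utility needs the following condition.

*Definition* 2. A dataset $y$ has *weight at most $W$* if there are numbers $w_{jk}\ge0$ with $\sum_{j,k}w_{jk}\le W$ such that, for all symmetric $X$ and $H$,

$$
|\nabla F_y(X)_{jk}|\le w_{jk},\qquad
0\le F_y(X+H)-F_y(X)-\langle\nabla F_y(X),H\rangle\le\sum_{j,k}w_{jk}H_{jk}^2. \tag{4}
$$

The numbers $w_{jk}$ may depend on $y$, and the algorithm does not use them. Under (4), every point of $\mathcal E$ has excess loss at most $2W$.

App. A shows that unit-ball constraints reduce to this setting at the cost of doubling $N$. It also verifies the following instances, where $c_R=4R^4+2R^2+2\lambda R^2$.

| Problem | $G$ | $W$ |
|---|---|---|
| IMF loss (1) | $c_R$ | $c_R(\lvert\mathcal S\rvert+\alpha_0nm)$ |
| Logistic or pairwise-ranking loss, with unit norm bounds and public negative-sampling distributions | $O(1)$ | $O(\lvert\mathcal S\rvert)$ |
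| Max-Cut relaxation | $1/2$ | half the total edge weight |

## 3. A Strawman Solution

This section is motivation and is not used in the proofs.

Consider a linear objective $\langle B,X\rangle$. A natural first attempt is to minimize $\langle B,X\rangle-\log\det X$ over $\mathcal E$ and release one sample $g\sim\mathcal N(0,X)$. The barrier costs at most $N$ in objective value, and $gg^\top$ is an unbiased estimate of $X$. Eliáš et al. (2020) use a step of this kind under approximate DP.

The step is not purely private, since Gaussians with different covariances have an unbounded likelihood ratio. Truncating $g$ does not obviously repair it. The precision matrix is $B+\operatorname{Diag}(z)$, where $z$ is the vector of optimal multipliers. One record can move all $N$ multipliers, and we would need to control $\sum_jz_jg_j^2$ for every possible output $g$.

**Remark.** Feasibility is a second obstacle. An average of $d$ matrices $gg^\top$ has diagonal errors of order $d^{-1/2}$. A Lipschitz estimate charges $W/\sqrt d$ for correcting them, which would bring back the square-root rate.

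## 4. The Full-fledged Mechanism

The mechanism has three components: *random-ridge sampling*, *coordinate-wise construction* and *sparse input smoothing*.

### 4.1. Random-Ridge Sampling

We sample the multipliers instead of optimizing them. Fix the output dimension $d\ge1$, and set

$$\kappa=\lceil\log_2(8Nd^2)\rceil\ge4,\qquad \mathcal B=\{g\in\mathbb R^N:\ g_j^2\le2\kappa\text{ for all }j\}.$$

Let $D_a(S)=(\det S)^a$ if $S\succ0$, and $D_a(S)=0$ otherwise. Given a symmetric matrix $B$, perform the following trial.

1. Draw $z\in\mathbb R^N$ with density proportional to
$$
e^{-\kappa\sum_jz_j}\,D_\kappa\big(B+\operatorname{Diag}(z)\big). \tag{5}
$$
2. Draw $g\sim\mathcal N\big(0,(B+\operatorname{Diag}(z))^{-1}\big)$.

Repeat both steps until $g\in\mathcal B$. Let $\pi_B$ be the density of the accepted $g$. The vector $z$ is discarded.

The density (5) is log-concave. Moreover, under it each diagonal entry of the covariance has an inverse-gamma law that does not depend on $B$. These two facts give both accuracy and stability.

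*Lemma* 1. For every symmetric $B$, the following hold.

(a) There is $\bar X\in\mathcal E$ with $\langle B,\bar X\rangle\le\min_{X\in\mathcal E}\langle B,X\rangle+2N$ such that $g\sim\pi_B$ satisfies

$$|\mathbb Eg_jg_k-\bar X_{jk}|\le1/d,\qquad \mathbb Eg_j^4\le5\qquad\text{for all }j,k.$$

(b) For every $g\in\mathcal B$ and symmetric $H$, the map $t\mapsto\pi_{B+tH}(g)$ is positive and $C^2$, and

$$\frac{\mathrm d^2}{\mathrm dt^2}\ln\pi_{B+tH}(g)\ge-8\kappa\|H\|_1^2.$$

*Proof:* See App. B. ∎

Part (b) holds for every output. It does not depend on the size or the spectrum of $B$.

### 4.2. Coordinate-wise Construction

We use the sampler as the linear step of the Frank–Wolfe method. Round $t$ draws $g_t$ from a scaled gradient and moves toward $g_tg_t^\top$. This appends one coordinate to every vector.

After $d$ rounds, each vector is normalized. App. D shows that normalization at most doubles the error bound and adds $O(W/d)$. The argument compares the normalized vectors with their radial reflections, using the Lagrangian of the constrained problem.

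### 4.3. Sparse Input Smoothing

Lemma 1(b) bounds a second derivative of the log-likelihood, whereas pure privacy asks for a bound on the first. We close this gap by adding Laplace noise to each input coordinate with a very small probability. With probability at least $1-1/(2d)$, the input is not changed at all.

---

**Algorithm 1** Private Embedding by Random-Ridge Sampling

**Input:** dataset $y$, budget $\varepsilon$, dimension $d$, bound $G$.

1. Set $\gamma=\dfrac1{2Md}$, $\ \beta=\dfrac{\varepsilon}{1+\sqrt{2\ln(2/\gamma)}}$, $\ \eta=\dfrac{\beta}{G\sqrt{8\kappa d}}$, and $X_0=0$.
2. Independently for each $e$, set $\xi_e=0$ with probability $1-\gamma$. Otherwise draw $\xi_e$ with density $\frac\beta2e^{-\beta|x|}$.
3. For $t=1,\dots,d$, draw $g_t\sim\pi_{B_t}$ with $B_t=\eta\nabla F_{y+\xi}(X_{t-1})$, and set
$$X_t=\tfrac{t-1}{t+1}X_{t-1}+\tfrac2{t+1}g_tg_t^\top.$$
4. With $\omega_t=\frac{2t}{d(d+1)}$, let $v_j=(\sqrt{\omega_t}\,g_{t,j})_{t\le d}$.

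**Output:** the unit vectors $\hat v_j=v_j/\|v_j\|\in\mathbb R^d$, with Gram matrix $\hat X$.

---

## 5. Theoretical Analysis

### 5.1. Privacy Analysis

*Theorem* 1. Under (3), Algorithm 1 is $\varepsilon$-DP. This remains true if the whole sequence $g_1,\dots,g_d$ is released.

*Proof:* See App. C. ∎

### 5.2. Utility Analysis

Below, $C$ and $c$ denote positive absolute constants.

*Theorem* 2. If (3) holds and $y$ has weight at most $W$, then

$$
\mathbb EF_y(\hat X)-F_y^*\le C\left(\frac{GN\sqrt d\,\ln(2NMd)}{\varepsilon}+\frac Wd\right).
$$

*Proof:* See App. D. ∎

*Corollary* 1. Let $W$ be public. Put $\Lambda=\ln(2NM+W/G)$ and $d=\lceil(\varepsilon W/(GN\Lambda))^{2/3}\rceil$. Under (3), every dataset of weight at most $W$ satisfies

$$
\mathbb EF_y(\hat X)-F_y^*\le C\,W^{1/3}\left(\frac{GN\Lambda}{\varepsilon}\right)^{2/3}.
$$

*Proof:* If $\varepsilon W\ge GN\Lambda$, apply Theorem 2 and note that $\ln(2NMd)=O(\Lambda)$. Otherwise the trivial bound $2W$ suffices. ∎

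*Corollary* 2. There are $\varepsilon$-DP algorithms with the following guarantees.

(a) For the loss (1), given a public bound $s\le nm$, every $y$ with $|\mathcal S|\le s$ satisfies

$$
\mathbb EL_y(\hat P,\hat Q)-L_y^*\le Cc_R\,(s+\alpha_0nm)^{1/3}\left(\frac{(n+m)\ln(n+m)}{\varepsilon}\right)^{2/3}.
$$

(b) For a graph with nonnegative weights $y_{jk}$ of total at most a public $W$, the output unit vectors maximize $\sum_{j<k}y_{jk}(1-v_j^\top v_k)/2$ up to expected additive error

$$\Delta=CW^{1/3}\big(N\ln(N+W)/\varepsilon\big)^{2/3}.$$

Rounding them gives a cut of expected weight at least $0.878\,\mathrm{OPT}-\Delta$.

*Proof:* Apply Corollary 1 to the instances in App. A. For any unit vectors, random-hyperplane rounding attains in expectation at least $0.878$ times their relaxed value (Goemans and Williamson, 1995). Rounding is post-processing. ∎

Per unit of weight, the error is $\tilde O((N/(\varepsilon W))^{2/3})$. The synthetic-graph route has exponent $1/2$ in place of $2/3$.

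### 5.3. Time Complexity Analysis

We count real-arithmetic operations, random draws and gradient evaluations. Pure privacy does not automatically survive approximate sampling, so the implementation includes a correction.

*Theorem* 3. Under (3), Algorithm 1 has an implementation that is exactly $\varepsilon$-DP and satisfies Theorem 2 with a larger $C$. On datasets of weight at most $W$, it runs in time polynomial in $N$, $M$, $d$, $1/\varepsilon$ and $W/G$.

*Proof:* See App. E. ∎

For IMF and for unweighted graphs, the time is therefore polynomial in $N$ and $1/\varepsilon$.

## 6. Lower Bounds

Both lower bounds allow approximate privacy, unlimited computation and output vectors of any dimension.

*Theorem* 4. Consider (1) with $R=1$ and $\lambda=0$. Suppose $\varepsilon\alpha_0\min(n,m)\ge128$ and $\delta\le\varepsilon/(20(n+m))$. For every $(\varepsilon,\delta)$-DP algorithm on binary matrices, there is a $y$ with $|\mathcal S|\le\alpha_0nm$ and

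$$
\mathbb EL_y(\hat P,\hat Q)-L_y^*\ge c\,(\alpha_0nm)^{1/3}\left(\frac{n+m}{\varepsilon}\right)^{2/3}.
$$

*Proof:* See App. F. ∎

*Theorem* 5. Suppose $\varepsilon\le1/40$, $\delta\le\varepsilon/(20N)$ and $8N/\varepsilon\le W\le N^{7/4}/\varepsilon$. Consider any $(\varepsilon,\delta)$-DP algorithm that maps $N$-vertex multigraphs to unit vectors. On some multigraph with at most $W$ edges, its expected error for the Max-Cut relaxation is at least $cW^{1/3}(N/\varepsilon)^{2/3}$.

*Proof:* See App. G. ∎

Theorem 5 concerns the vector solution. It gives no lower bound for releasing only a cut.

## 7. Related Work

Private factorization has been studied through objective perturbation (Hua et al., 2015; Ran et al., 2026), Frank–Wolfe over the nuclear-norm ball (Jain et al., 2018), and alternating least squares (Chien et al., 2021). The last two use user-level joint privacy, which differs from the model here. Bounding vector norms in place of the rank follows Srebro et al. (2004). Rank-one Frank–Wolfe steps for semidefinite programs are due to Hazan (2008).

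Two works are closest in technique. Talwar et al. (2015) obtain a $2/3$ exponent under approximate DP by balancing Frank–Wolfe error against composition. Their polytope method selects among an explicit list of vertices, which $\mathcal E$ does not have. Eliáš et al. (2020) release Gaussian samples from a log-determinant-regularized semidefinite solution, also under approximate DP. We build on both ideas. To our knowledge, the private random-ridge sampler, the normalization argument and the resulting minimax rates are new.

For synthetic graphs, Eliáš et al. (2026) and Liu and Meng (2026) obtain nearly linear additive error together with a multiplicative error. The bound of Liu and Meng, under approximate DP, is $\tau\cdot\mathrm{cut}+O(N\log N/(\varepsilon\tau))$. On cuts of size $\Theta(W)$, this again has order $\sqrt{WN\log N/\varepsilon}$ at best. The results of Chen, Sridharan and Steurer (2026) for structured inputs reach constant average degree, where the logarithm in our bound makes it uninformative.

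Square-root rates for purely private query release are studied by Fitzsimons (2026), and by Zou (2026) through Laplace smoothing of the input. Our Lemma 3 is also an input-smoothing device. We prove the form we need and do not count it among our contributions. Gamma-distributed Schur complements are familiar from the Wishart distribution and from the random diagonal potentials of Sabot, Tarrès and Zeng (2017). Restoring pure privacy by mixing with a uniform output is standard; see Lin et al. (2025).

## 8. Conclusion

Smooth convex losses on norm-bounded embeddings of unrestricted dimension can be minimized under pure privacy, in polynomial time, at a cube-root rate. The rate is optimal up to a logarithmic factor in the settings of Theorems 4 and 5. Two questions remain open here. One is the corresponding rate for silos with an untrusted server. The other is whether the frequency-based ridge with $\lambda=R^{-2}$, which Theorem 4 does not cover, permits a faster rate.

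## A. Instances of the Formulation

**From balls to spheres.** A vector $v$ in the unit ball, padded with a zero, is the midpoint of the unit vectors $(v,\pm\sqrt{1-\|v\|^2})$. Conversely, midpoints of unit vectors lie in the ball.

Let $J=\frac12[I\ \ I]$. Minimizing $F_y$ over Gram matrices of $N$ vectors in the ball is therefore equivalent to minimizing $F_y(JZJ^\top)$ over Gram matrices $Z$ of $2N$ unit vectors. Each gradient entry splits into four equal parts, and $(JHJ^\top)_{jk}^2$ is at most the mean of the four corresponding squared entries of $H$. Thus (3) and (4) hold with the same $G$ and $W$. Taking midpoints of the output keeps its dimension $d$.

**The IMF loss.** Scale the vectors by $1/R$. On $[-1,1]$, put $f^+(x)=(R^2x-1)^2$ and $f^-(x)=R^4x^2$, and extend both to $\mathbb R$ by their tangent lines. The extensions are convex. Their derivatives are bounded by $2R^4+2R^2$ and $2R^4$, respectively, and their Taylor remainders at increment $h$ are at most $R^4h^2$. On feasible matrices, (1) equals

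$$
\sum_{u,i}\Big[y_{ui}f^+(X_{ui})+\alpha_0(1-y_{ui})f^-(X_{ui})+\lambda R^2a_{ui}(X_{uu}+X_{ii})\Big].
$$

This is affine in $y$, and the coefficient of $y_{ui}$ has gradient norm at most $c_R$. For binary $y$, the $(u,i)$ term satisfies (4) with total weight at most $c_Ra_{ui}$. Finally, $\sum_{u,i}a_{ui}\le|\mathcal S|+\alpha_0nm$.

**Sampled negatives.** Let $f(x)=\ln(1+e^x)$, and let $\nu_u$ be public distributions on items. Take $F_0=0$ and either

$$\ell_{ui}=f(-X_{ui})+\sum_j\nu_u(j)f(X_{uj})\qquad\text{or}\qquad\ell_{ui}=\sum_j\nu_u(j)f(X_{uj}-X_{ui}).$$

Since $|f'|\le1$ and $0\le f''\le1/4$, each record has gradient norm $O(1)$ and contributes weight $O(1)$.

**Max-Cut.** Take $F_0=0$ and $\ell_{jk}(X)=(X_{jk}-1)/2$, with $w_{jk}=w_{kj}=y_{jk}/4$.

## B. Proof of Lemma 1

Write $S=B+\operatorname{Diag}(z)$ and $X=S^{-1}$. For $a>2$ and $c\in(0,\infty)^N$, define

$$Z_{a,c}(B)=\int_{\mathbb R^N}e^{-c^\top z}D_a(S)\,\mathrm dz.$$

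On the support, $S_{jj}>0$ and $\det S\le\prod_jS_{jj}$. Hence $0<Z_{a,c}(B)<\infty$, and $z$ has moments of all orders under the normalized law $P_{a,c}$.

*Lemma* 2. Under $P_{a,c}$, the following hold.

(i) The variable $\sigma_j=1/X_{jj}$ is independent of $z_{-j}$ and has the gamma law with shape $a+1$ and rate $c_j$. The difference $z_j-\sigma_j$ is a function of $z_{-j}$. In particular,

$$\mathbb EX_{jj}=\frac{c_j}a,\qquad\mathbb EX_{jj}^2=\frac{c_j^2}{a(a-1)}.$$

(ii) For symmetric $H$, we have $\mathbb E\operatorname{tr}(XHXH)\le\|H\|_1^2\max_j\mathbb EX_{jj}^2$.

(iii) At $t=0$,

$$\frac{\mathrm d^2}{\mathrm dt^2}\ln Z_{a,c}(B+tH)=a^2\operatorname{Var}(\operatorname{tr}XH)-a\,\mathbb E\operatorname{tr}(XHXH).$$

*Proof:* (i) Let $S_{-j}$ be $S$ without row and column $j$. Let $\sigma_j$ be its Schur complement, which equals $z_j$ plus a function of $z_{-j}$. Then $S\succ0$ exactly when $S_{-j}\succ0$ and $\sigma_j>0$. In that case $\det S=\sigma_j\det S_{-j}$ and $X_{jj}=1/\sigma_j$. So the conditional density of $\sigma_j$ is proportional to $\sigma^ae^{-c_j\sigma}$ on $(0,\infty)$.

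(ii) By the triangle and Cauchy–Schwarz inequalities,

$$
\operatorname{tr}(XHXH)=\|X^{1/2}HX^{1/2}\|_F^2\le\Big(\sum_{j,k}|H_{jk}|\sqrt{X_{jj}X_{kk}}\Big)^2\le\|H\|_1\sum_{j,k}|H_{jk}|X_{jj}X_{kk}.
$$

Take expectations and apply Cauchy–Schwarz once more.

(iii) Inside the positive definite cone, the derivatives of $D_a$ of order at most two are polynomials times $(\det S)^{a-2}$. They vanish at the boundary, so $D_a$ is $C^2$ everywhere, with polynomially bounded derivatives. We may therefore differentiate under the integral. The first two derivatives of $a\ln\det(S+tH)$ at $0$ are $a\operatorname{tr}XH$ and $-a\operatorname{tr}(XHXH)$, which gives the formula. ∎

**Part (a).** Consider one trial, before conditioning on $g\in\mathcal B$. Here $a=c_j=\kappa$. Lemma 2(i) gives $\mathbb EX_{jj}=1$, so $\bar X:=\mathbb EX=\mathbb Egg^\top$ lies in $\mathcal E$.

Write $z_j=\sigma_j+b_j$, where $b_j$ is a function of $z_{-j}$. Then

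$$
\mathbb E[z_j(X_{jj}-1)\mid z_{-j}]=1-\mathbb E\sigma_j+b_j(\mathbb EX_{jj}-1)=-1/\kappa.
$$

Since $\langle S,X\rangle=N$, it follows that

$$
\langle B,\bar X\rangle=N-\sum_j\mathbb Ez_jX_{jj}=N+N/\kappa-\sum_j\mathbb Ez_j.
$$

Every $X'\in\mathcal E$ satisfies $0\le\langle S,X'\rangle=\langle B,X'\rangle+\sum_jz_j$. Therefore $\langle B,\bar X\rangle\le\langle B,X'\rangle+2N$.

Next, $\mathbb Eg_j^4=3\kappa/(\kappa-1)\le4$. The Gaussian tail bound gives

$$\Pr[g_j^2>2\kappa]\le\mathbb Ee^{-\kappa\sigma_j}=2^{-\kappa-1}.$$

Thus $\zeta:=\Pr[g\notin\mathcal B]\le1/(16d^2)$. After conditioning, the fourth moment is at most $4\cdot\frac{16}{15}\le5$, and

$$
\big|\mathbb E[g_jg_k\mid g\in\mathcal B]-\bar X_{jk}\big|=\frac{|\operatorname{Cov}(g_jg_k,\mathbf 1_{\mathcal B}(g))|}{1-\zeta}\le4\sqrt\zeta\le\frac1d.
$$

**Part (b).** Since $B$ is arbitrary, it suffices to treat $t=0$. Put $a=\kappa+\frac12$ and $c(g)_j=\kappa+g_j^2/2$. For the matrix $B+tH$, one trial has joint density proportional to

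$$
f_t(z,g)=e^{-g^\top(B+tH)g/2}\,e^{-c(g)^\top z}\,D_a(S+tH).
$$

Hence $\pi_{B+tH}(g)=u_t(g)/U_t$, where $u_t(g)=\int f_t\,\mathrm dz$ and $U_t=\int_{\mathcal B}u_t(g)\,\mathrm dg$. Both are positive and $C^2$ in $t$, by the argument of Lemma 2(iii) and the compactness of $\mathcal B$.

*The numerator.* On $\mathcal B$ we have $c(g)_j\le2\kappa$. Lemma 2 gives

$$
(\ln u_t(g))''\ge-a\|H\|_1^2\,\frac{4\kappa^2}{\kappa^2-1/4}. \tag{6}
$$

*The denominator.* Let $\psi=\partial_t\ln f_t=a\operatorname{tr}XH-g^\top Hg/2$. We have $\partial_t\psi\le0$ and $\Pr[g\in\mathcal B]\ge1/2$. Therefore

$$
(\ln U_t)''\le\operatorname{Var}(\psi\mid g\in\mathcal B)\le2\operatorname{Var}\psi,
$$

where the last variance is over an unconditioned trial. Given $z$, the variable $\psi$ has mean $\kappa\operatorname{tr}XH$ and variance $\frac12\operatorname{tr}(XHXH)$.

The expression (5) is jointly log-concave in $(z,B)$. Marginals of log-concave functions are log-concave (Prékopa, 1973), so $\ln Z_{\kappa,\kappa\mathbf 1}$ is concave in $B$. Lemma 2(iii) then gives

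$$\kappa^2\operatorname{Var}(\operatorname{tr}XH)\le\kappa\,\mathbb E\operatorname{tr}(XHXH).$$

Consequently $\operatorname{Var}\psi\le a\,\mathbb E\operatorname{tr}(XHXH)$, and

$$
(\ln U_t)''\le2a\|H\|_1^2\,\frac{\kappa}{\kappa-1}. \tag{7}
$$

For $\kappa\ge4$ we have $a\le9\kappa/8$ and $\frac{4\kappa^2}{\kappa^2-1/4}+\frac{2\kappa}{\kappa-1}<7$. Combining (6) and (7) proves the claim. ∎

## C. Proof of Theorem 1

*Lemma* 3. Let $h:\mathbb R\to(0,\infty)$ be $C^2$ with $(\ln h)''\ge-\beta^2$. Let $\gamma\in(0,1)$ and $x_0=\sqrt{2\ln(2/\gamma)}$. Define

$$\bar h(s)=\int h(s+t)\,\tfrac\beta2e^{-\beta|t|}\,\mathrm dt,\qquad\Psi=(1-\gamma)h+\gamma\bar h.$$

Then $\Psi(s)\le e^{\beta(1+x_0)|s-s'|}\,\Psi(s')$ for all $s,s'$.

*Proof:* Shifting the kernel shows that $\bar h(s)\le e^{\beta|s-s'|}\bar h(s')$. If $\bar h$ is infinite somewhere, it is infinite everywhere and the claim is trivial. Otherwise $\bar h$ is locally Lipschitz, with $|\bar h'|\le\beta\bar h$ almost everywhere.

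Fix $s$ and write $|(\ln h)'(s)|=\beta(1+x)$. Suppose $x\ge x_0$. Taylor's theorem, applied on the side where $h$ increases, gives

$$
\bar h(s)\ge\frac{h(s)}2\int_0^\infty e^{x\tau-\tau^2/2}\,\mathrm d\tau\ge\frac{h(s)}2e^{x^2/2}.
$$

Hence

$$\gamma\bar h(s)\ge h(s)e^{(x^2-x_0^2)/2}\ge h(s)e^{(x-x_0)^2/2}\ge(x-x_0)h(s).$$

It follows that $|h'|\le\beta\big((1+x_0)h+\gamma\bar h\big)$ at $s$. This inequality is immediate when $x<x_0$. Since $x_0\ge1$, we get

$$
|\Psi'|\le\beta\big((1+x_0)(1-\gamma)h+2\gamma\bar h\big)\le\beta(1+x_0)\Psi
$$

almost everywhere. Integrating proves the lemma. ∎

Now let $y$ and $y'$ be neighbors that differ in coordinate $e$. Fix $\xi_{-e}$ and a sequence $(g_1,\dots,g_d)\in\mathcal B^d$. This sequence determines every $X_t$.

Let $h(s)$ be the density of the sequence when coordinate $e$ of the smoothed input equals $s$. Then

$$h(s)=\prod_{t=1}^d\pi_{A_t+sH_t}(g_t),$$

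where $A_t$ does not depend on $s$ and $H_t=\eta\nabla\ell_e(X_{t-1})$. By (3) and Lemma 1(b),

$$(\ln h)''\ge-8\kappa d\eta^2G^2=-\beta^2.$$

After averaging over $\xi_e$, the densities under $y$ and $y'$ are $\Psi(y_e)$ and $\Psi(y'_e)$. Since $\beta(1+x_0)=\varepsilon$, Lemma 3 gives $\Psi(y_e)\le e^\varepsilon\Psi(y'_e)$. Integrate over any measurable set of sequences, and then over $\xi_{-e}$. The output vectors are a function of the sequence, so they are $\varepsilon$-DP as well. ∎

## D. Proof of Theorem 2

The event $\xi\ne0$ has probability at most $1/(2d)$, so it contributes at most $W/d$ to the expected excess. We condition on $\xi=0$. Write $F=F_y$ and $F^*=F_y^*$, and let $X^*\in\mathcal E$ be a minimizer.

**Step 1: the unnormalized iterate.** We have $\|\nabla F\|_1\le W$. Given the past, Lemma 1(a) therefore yields

$$
\mathbb E\langle\nabla F(X_{t-1}),g_tg_t^\top\rangle\le\langle\nabla F(X_{t-1}),X^*\rangle+\Delta_0,\qquad\Delta_0=\frac{2N}\eta+\frac Wd.
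$$

Every entry of $g_tg_t^\top$ has second moment at most $5$. By convexity, so does every entry of $X_{t-1}$. Entries of their difference thus have second moment at most $20$.

Put $\theta_t=2/(t+1)$ and $h_t=\mathbb EF(X_t)-F^*$. The two Taylor bounds in (4) give

$$h_t\le(1-\theta_t)h_{t-1}+\theta_t\Delta_0+20W\theta_t^2.$$

Multiplying by $t(t+1)$ gives $t(t+1)h_t\le(t-1)t\,h_{t-1}+2t\Delta_0+80W$. Summing over $t$,

$$
h_d\le\frac{2N}\eta+\frac{81W}d. \tag{8}
$$

**Step 2: the norms.** We have $X_d=\sum_t\omega_tg_tg_t^\top$, which is the Gram matrix of the $v_j$. Also $\sum_t\omega_t=1$ and $\sum_t\omega_t^2\le2/d$.

Put $r_j=\|v_j\|$, which is positive almost surely. By Lemma 1(a), $r_j^2-1$ is a martingale sum of variance at most $10/d$, plus a term of absolute value at most $1/d$. Therefore

$$
|\mathbb Er_j^2-1|\le1/d,\qquad\mathbb E(r_j^2-1)^2\le\rho:=18/d. \tag{9}
$$

Let $s_j=1-r_j$. Both $|s_j|$ and $s_j^2$ are at most $|1-r_j^2|$. Hence $\mathbb Es_j^2\le\rho$ and $\mathbb Es_j^4\le\rho$.

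**Step 3: the Lagrangian.** The identity matrix is strictly feasible. So there is $z^*$ such that $S^*=\nabla F(X^*)+\operatorname{Diag}(z^*)$ satisfies $S^*\succeq0$ and $S^*X^*=0$. The diagonal of the last equation gives $|z_j^*|\le\sum_kw_{jk}$, and hence $\sum_j|z_j^*|\le W$.

Define

$$\mathcal L(X)=F(X)-F^*+\sum_jz_j^*(X_{jj}-1).$$

By convexity, $\mathcal L(X)\ge\langle S^*,X-X^*\rangle\ge0$ for *every* $X\succeq0$. Since $z^*$ is deterministic, (8) and (9) give

$$
\mathbb E\mathcal L(X_d)\le\frac{2N}\eta+\frac{82W}d. \tag{10}
$$

**Step 4: reflection.** Let $X^\pm$ be the Gram matrices of the vectors $(r_j\pm s_j)\hat v_j$. Then $X^+=\hat X$ and $X^-\succeq0$. The increments $H^\pm=X^\pm-X_d$ are

$$H^\pm_{jk}=\hat X_{jk}\big(\pm(s_jr_k+s_kr_j)+s_js_k\big).$$

Their first-order parts cancel, leaving $H^+_{jk}+H^-_{jk}=2\hat X_{jk}s_js_k$. This sum has expected absolute value at most $2\rho$.

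Also $|H^\pm_{jk}|\le|s_j|+|s_k|+3|s_js_k|$, so $\mathbb E(H^\pm_{jk})^2\le33\rho$.

Apply the upper Taylor bound in (4) at $X_d$ to both increments, and add the results. The linear terms contribute at most $4W\rho$ in expectation, and the remainders contribute at most $66W\rho$. Thus

$$\mathbb E\mathcal L(X^+)+\mathbb E\mathcal L(X^-)\le2\,\mathbb E\mathcal L(X_d)+70W\rho.$$

Now $\mathcal L(X^-)\ge0$ and $\mathcal L(X^+)=F(\hat X)-F^*$. By (10),

$$\mathbb EF(\hat X)-F^*\le\frac{4N}\eta+\frac{1424W}d.$$

Finally, $1/\eta=O\big(G\sqrt d\,\ln(2NMd)/\varepsilon\big)$. ∎

## E. Proof of Theorem 3

We use the following result of Lovász and Vempala (2006). Let $f$ be an integrable log-concave function on $\mathbb R^N$, given by an evaluation oracle. Suppose that:

- its normalized law has second moment at most $R_0^2$ about its mean;
- its level set of probability $1/8$ contains a ball of radius $r_0$;
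- a starting point is given at distance at least $1$ from the boundary of the support, with value at least $e^{-K}\max f$.

Then hit-and-run reaches total variation distance $\zeta$ in time polynomial in $N$, $R_0$, $1/r_0$, $K$ and $\ln(1/\zeta)$.

**Sampling from (5).** By translating $z$, we may assume that $B$ has zero diagonal. Let $b=\|B\|_1$, and let $f$ be the function in (5). Its support lies in the nonnegative orthant, where Hadamard's inequality gives

$$f(z)\le\prod_j(z_je^{-z_j})^\kappa\le e^{-\kappa\sum_jz_j/2}.$$

On the unit ball around $(b+2)\mathbf 1$, we have $S\succeq I$ and $f\ge e^{-\kappa N(b+3)}$. These two estimates supply the starting point, and they bound $K$ and $R_0$ by polynomials in $N$, $\kappa$ and $b$.

Next, $\partial_j\ln f=\kappa(X_{jj}-1)$. Lemma 2(i) gives $\mathbb E\|\nabla\ln f\|^2=\kappa^2N/(\kappa-1)\le2\kappa N$. The marginal density $\varphi$ in any unit direction therefore satisfies

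$$\sup\varphi\le\int|\varphi'|\le\sqrt{2\kappa N}.$$

A convex set of probability $1/8$ thus has width at least $1/(8\sqrt{2\kappa N})$ in every direction. Its inradius is at least its minimum width divided by $N+1$, which bounds $1/r_0$.

**Simulating the algorithm.** Run Algorithm 1 with budget $\varepsilon/2$. On a dataset of weight at most $W$, we have $\|B_t\|_1\le W/G+\|\xi\|_1$.

The variables $\xi_e$ have exponential tails, and each trial accepts with probability at least $15/16$. Cap $\|\xi\|_1$ and the number of trials at suitable polynomials in the parameters and $\ln(1/\zeta)$. Return a fixed output if a cap is exceeded. On every dataset, this simulates Algorithm 1 to total variation distance $\zeta$. On datasets of weight at most $W$, the time is polynomial in the stated parameters and $\ln(1/\zeta)$.

**Restoring pure privacy.** Round each output coordinate to a multiple of $d^{-3/2}/4$, and normalize again. Each vector moves by at most $1/(2d)$, so the loss changes by at most $W/d$. The result lies in the finite set $\Omega$ of $N$-tuples of normalized nonzero grid vectors from $[-2,2]^d$. We label tuples by their grid vectors, and $\ln|\Omega|=O(Nd\ln(2d))$.

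With probability $1/(2d)$, replace the result by a uniform element of $\Omega$. Let $P_y$ be the resulting law under exact sampling, and $\tilde P_y$ the law under the simulation. Then $P_y$ is $\varepsilon/2$-DP, and each of its atoms has mass at least $1/(2d|\Omega|)$.

Choose $\zeta=\varepsilon/(16d|\Omega|)$, so that $\ln(1/\zeta)$ is polynomial. Then $|\tilde P_y(o)-P_y(o)|\le\frac\varepsilon8P_y(o)$ for every $o\in\Omega$. For neighbors $y$ and $y'$,

$$\frac{\tilde P_y(o)}{\tilde P_{y'}(o)}\le e^{\varepsilon/2}\,\frac{1+\varepsilon/8}{1-\varepsilon/8}\le e^\varepsilon.$$

The simulation error and the uniform replacement together add $O(W/d)$ to the expected loss. ∎

## F. Proof of Theorem 4

By symmetry, assume $n\ge m$. Put

$$r=\lfloor1/\varepsilon\rfloor,\qquad b=\lfloor m/r\rfloor,\qquad k=(\alpha_0b/64)^{2/3},\qquad\tau=k/b.$$

Then $r\ge1/(2\varepsilon)$ and $b\ge\varepsilon m/2$. It follows that $k\ge1$ and $\tau\le1/64$.

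Form $b$ disjoint bundles of $r$ items. Independently for each user and bundle, let the user interact with the whole bundle with probability $\tau$, and with none of it otherwise. Items outside the bundles have no interactions.

**The optimum.** Give the items of bundle $j$ the $j$-th standard basis vector. If user $u$ has $k_u\ge1$ bundles, let $p_u$ be their normalized indicator vector. Set all other vectors to zero. Every unobserved pair then has score zero, so

$$L_y^*-|\mathcal S|\le\sum_{u:\,k_u\ge1}r\big(1-2\sqrt{k_u}\big)\le-r\sum_u\sqrt{k_u}.$$

By Hölder's inequality, $\mathbb E\sqrt{k_u}\ge(\mathbb Ek_u)^{3/2}(\mathbb Ek_u^2)^{-1/2}\ge\sqrt{k/2}$. Hence

$$
\mathbb E\big[L_y^*-|\mathcal S|\big]\le-0.7\,nr\sqrt k. \tag{11}
$$

**A private output.** Let $x_{ui}=\hat p_u^\top\hat q_i\in[-1,1]$. Since $\alpha_0\le1$,

$$L_y(\hat P,\hat Q)-|\mathcal S|\ge\sum_{u,i}\big(\alpha_0x_{ui}^2-2y_{ui}|x_{ui}|\big).$$

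Switching one user–bundle pair changes $r$ entries. Put $\delta'=e\delta/\varepsilon$. For a bundled item $i$ and either $t\in\{0,1\}$, (2) gives

$$\mathbb E\big[|x_{ui}|\,\big|\,y_{ui}=1\big]\le e\,\mathbb E\big[|x_{ui}|\,\big|\,y_{ui}=t\big]+\delta'.$$

Thus $\mathbb Ey_{ui}|x_{ui}|\le\tau(e\,\mathbb E|x_{ui}|+\delta')$. Completing the square shows that each of the $nbr$ bundled terms has expectation at least $-e^2\tau^2/\alpha_0-2\tau\delta'$. The remaining terms are nonnegative. Using $\sqrt k\le m/4$ and the bound on $\delta$,

$$
\mathbb E\big[L_y(\hat P,\hat Q)-|\mathcal S|\big]\ge-nr\sqrt k\Big(\frac{e^2}{64}+2\sqrt k\,\delta'\Big)\ge-0.16\,nr\sqrt k. \tag{12}
$$

By (11) and (12), the average excess is at least $0.54\,nr\sqrt k$.

**Restricting to sparse inputs.** When $|\mathcal S|>\alpha_0nm$, the excess is at most $4|\mathcal S|+\alpha_0nm\le5|\mathcal S|$. We have $\mathbb E|\mathcal S|^2\le2(nrk)^2$ and $\alpha_0nm\ge64nrk^{3/2}$. Such inputs therefore contribute at most

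$$\frac{5\,\mathbb E|\mathcal S|^2}{\alpha_0nm}\le\frac5{32}\,nr\sqrt k.$$

So some input with $|\mathcal S|\le\alpha_0nm$ has expected excess at least

$$\frac{nr\sqrt k}3\ge\frac{n}{24\varepsilon}\Big(\frac{\alpha_0\varepsilon m}2\Big)^{1/3}.$$

The theorem follows from $n\ge(n+m)/2$. ∎

## G. Proof of Theorem 5

**Reduction from signed graphs.** Let $A$ be a graph with signed integer edge weights. Define

$$|A|=\sum_{\{a,b\}}|A_{ab}|,\qquad V(x)=\sum_{\{a,b\}}A_{ab}\,x_a^\top x_b.$$

Build a multigraph by replacing each vertex $a$ with two vertices $a^+$ and $a^-$. For an edge of sign $s$, put weight $|A_{ab}|$ on both $\{a^+,b^{-s}\}$ and $\{a^-,b^s\}$. Put weight $\deg_a=\sum_b|A_{ab}|$ on $\{a^+,a^-\}$. The total weight is $4|A|$.

Write the unit vectors at $a^\pm$ as $o_a\pm x_a$, so that $\|o_a\|^2+\|x_a\|^2=1$. The relaxed cut value equals

$$
3|A|+V(x)-\sum_{\{a,b\}}|A_{ab}|\,o_a^\top o_b-\sum_a\deg_a\|o_a\|^2\le3|A|+V(x).
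$$

Equality holds when every $o_a$ is zero. It therefore suffices to compare a private choice of $x_a$ in the unit ball with the best choice of unit vectors.

**The instance.** Put

$$
n=\lfloor N/4\rfloor,\quad w=\Big\lfloor\frac1{40\varepsilon}\Big\rfloor,\quad k=\Big\lfloor\Big(\frac{\varepsilon W}{8N}\Big)^{2/3}\Big\rfloor,\quad\omega=\Big\lceil\frac{24wn}{\sqrt k}\Big\rceil.
$$

The hypotheses imply $N\ge16$, $w\ge1$ and $1\le k^2\le n$.

There are $k$ anchors and $n$ users. Join user $u$ to anchor $j$ with weight $w\sigma_{uj}$, where the $\sigma_{uj}$ are independent uniform signs. For each pair $j<l$, add two helper vertices. One is joined to $(j,l)$ with weights $(\omega,\omega)$, and the other with weights $(\omega,-\omega)$.

The multigraph has $2(n+k^2)\le N$ vertices, and we pad it with isolated ones. Its total weight is at most $204\,wnk^{3/2}\le W$. With orthonormal anchors, unit vectors attain

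$$V_0=wn\sqrt k+2\sqrt2\,\omega\binom k2.$$

**The helpers.** Let $q_j$ and $p_u$ be the anchor and user vectors of a private output. Let $Q$ have columns $q_j$. Put $\Gamma=Q^\top Q$ and $\Phi^2=\sum_{j\ne l}\Gamma_{jl}^2$.

The two helpers of a pair contribute at most $\omega\big(\sqrt{2+2\Gamma_{jl}}+\sqrt{2-2\Gamma_{jl}}\big)$. Since $\sqrt{1+x}+\sqrt{1-x}\le2-x^2/4$, all helpers together contribute at most

$$2\sqrt2\,\omega\binom k2-\frac{\omega\Phi^2}6.$$

**Large singular values.** Let $\Pi$ project onto the left singular vectors of $Q$ whose squared singular value exceeds $2$. Let $O$ be the off-diagonal part of $\Gamma$, so that $\Gamma\preceq I+O$.

Order the eigenvalues $\mu_i$ of $\Gamma$ and $\mu_i'$ of $O$ decreasingly. Then $\mu_i\le1+\mu_i'$. If $\mu_i>2$, then $\mu_i'>1$, and hence $\mu_i\le2\mu_i'^2$. This gives $\|\Pi Q\|_F^2\le2\Phi^2$, so

$$
w\sum_{u,j}\sigma_{uj}\,p_u^\top\Pi q_j-\frac{\omega\Phi^2}6\le w\sqrt{2n}\,\|\sigma\|_{\mathrm{op}}\Phi-\frac{\omega\Phi^2}6\le\frac{3nw^2\|\sigma\|_{\mathrm{op}}^2}\omega.
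$$

Moreover,

$$\mathbb E\|\sigma\|_{\mathrm{op}}^2\le n+\mathbb E\|\sigma^\top\sigma-nI\|_F\le n+k\sqrt n\le2n.$$

The preceding bound therefore has expectation at most $wn\sqrt k/4$.

**Small singular values.** Put $t_{uj}=p_u^\top(I-\Pi)q_j$. This is a function of the output, with $|t_{uj}|\le1$ and $\sum_j|t_{uj}|\le\sqrt{2k}$.

Flipping $\sigma_{uj}$ takes $4w$ neighboring steps, and $4w\varepsilon\le0.1$. Applying (2) to the positive and negative parts of $t_{uj}$ gives

$$\mathbb E\,\sigma_{uj}t_{uj}\le(e^{0.1}-1)\,\mathbb E|t_{uj}|+0.12\,\delta/\varepsilon.$$

Summing and using $\delta\le\varepsilon/(20N)$, we obtain $\mathbb E\,w\sum_{u,j}\sigma_{uj}t_{uj}\le0.16\,wn\sqrt k$.

Combining the three contributions,

$$V_0-\mathbb EV(x)\ge(1-0.25-0.16)\,wn\sqrt k\ge cW^{1/3}(N/\varepsilon)^{2/3}.$$

Some fixed choice of signs has at least this expected error. ∎
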